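\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\epstol}{\epsilon_{\rm tol}}

\title{Multicut Decomposition for Stochastic Programming:\\
Linear Convergence, and Termination in $O(\log\log N)$\\
Iterations on Sampled Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the number of iterations taken by the L-shaped method on two-stage
stochastic linear programs whose $N$ scenarios are grouped into $T$ clusters,
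each with its own cuts. The classical bound for the multicut method is linear
in $N$. We prove that, on every problem, the error in the lower bound is halved
every $2(n+1)(P-1)$ iterations, where $n$ is the number of first-stage variables
and $P$ is the number of different cuts that a cluster can return. For $T=N$
this rate is independent of the number of scenarios and of their data, and it
is optimal up to a constant factor. For sample average approximations of a
regular problem with a continuously distributed right-hand side, we prove that
the method stops after $O(\log(N/T)+\log\log N)$ iterations with high
probability, and that neither term can be removed. In particular, the multicut
method finds and certifies an exact solution in $O(\log\log N)$ iterations,
while the single-cut method can need $\Omega(\log N)$. The results extend to
the asynchronous method of Linderoth and Wright.
\end{abstract}

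\section{Introduction}\label{sec:intro}

Let $X\subset\R^n$ be a nonempty polytope. A two-stage stochastic linear
program with fixed recourse and $N$ scenarios has the form
\begin{equation}\label{eq:problem}
\cQ^*=\min_{x\in X}\cQ(x),\qquad \cQ(x)=c^\top x+\sum_{i=1}^N p_i\cQ_i(x),
\end{equation}
where $p_i$ is the probability of scenario $i$ and
\begin{equation}\label{eq:second}
\cQ_i(x)=\min_y\{q_i^\top y: Wy=h_i-B_ix,\ y\ge0\}.
\end{equation}
We assume throughout that the recourse is complete (every vector equals $Wy$
for some $y\ge0$) and that the sets $\Pi_i=\{\pi:W^\top\pi\le q_i\}$ are
nonempty. Each $\Pi_i$ is then a polytope, and by duality
\begin{equation}\label{eq:dual}
\cQ_i(x)=\max\{\pi^\top(h_i-B_ix):\pi\text{ is a vertex of }\Pi_i\}.
\end{equation}
We call the affine functions in \eqref{eq:dual} the \emph{pieces} of
scenario $i$.

The L-shaped method of Van Slyke and Wets~\cite{VW69}, a form of Benders
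decomposition~\cite{Ben62}, minimizes a lower model of $\cQ$ built from the
pieces found at earlier iterates. An implementation must decide how far to
aggregate these pieces. It can add all $N$ of them into a single cut, keep
them separate as in the multicut method of Birge and Louveaux~\cite{BL88}, or
add them within each of $T$ clusters. Linderoth and Wright~\cite{LW03} used
clusters in their parallel solution of sampled problems with up to $10^7$
scenarios. They reported that their trust-region codes almost always ran
faster with 100 clusters than with 50. They also reported that their
asynchronous L-shaped code passed from a crude solution to an accurate one in
its last three or four iterations. These observations raise two questions. How
fast does the method converge when $N$ is large, and how many iterations does
aggregation cost?

Our first answer holds for every problem. Let $P$ be the largest number of
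different cuts that one cluster can return. When $T=N$, this is at most the
number of bases of $W$. We show in Theorem~\ref{th:linear} that
\[
2(n+1)(P-1)\,\lceil\log_2(1/\epsilon)\rceil
\]
iterations reduce the error in the lower bound by a factor $\epsilon$. One
further linear program turns the iterates into a feasible point of comparable
accuracy. The method needs no stabilization, and no Lipschitz constant or
condition number enters the bound. The product $nP\log(1/\epsilon)$ is optimal
(Theorem~\ref{th:tight}). By contrast, the single-cut method can make no
progress for $2^{n-1}$ iterations when each scenario has only two pieces
(Theorem~\ref{th:single}).

Our second answer concerns sample average approximations. Suppose that the
right-hand side has a continuous distribution and that the expected cost is
strongly convex near its minimizer. We show in Theorem~\ref{th:sampled} that,
with probability at least $1-1/N$, the method stops within
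\begin{equation}\label{eq:law}
O\bigl(\log(N/T)+\log\log N\bigr)
\end{equation}
iterations, where the constant depends on the underlying model. If
$T\ge N^\delta$ for a fixed $\delta>0$, this holds with a stopping tolerance of
zero. Both terms in \eqref{eq:law} are necessary (Theorem~\ref{th:sampledlb}).

The doubly logarithmic term reflects superlinear convergence, although the
method uses only subgradients and linear programs. A cluster that has just one
kink near the solution is reproduced exactly by one cut from each side of that
kink. In a ball of radius $R$, the clusters with two or more kinks account for
a gradient error of order only $(N/T)R^2$. Once $R$ is below $T/N$, it is
therefore squared, up to scale, in a bounded number of iterations.

The closest earlier results count the cuts that the method could generate.
Birge and Louveaux~\cite{BL88} bounded the number of iterations by
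$1+N(b^m-1)$ for the multicut method and by $[1+N(b-1)]^m$ for the single-cut
method. Here $m$ is the number of rows of $W$, and $b$ bounds the number of
slopes of a scenario along a coordinate direction. Biel and
Johansson~\cite{BJ19} extended these bounds to clusters. All of these grow at
least linearly with $N$, and the choice of $T$ has otherwise been studied
mainly by experiment~\cite{TNS10,HMS26}. Viewed as an instance of Kelley's
method~\cite{Kel60}, the L-shaped method has bounds that do not involve $N$ but
are exponential in $n$, and Kelley's method can indeed be that
slow~\cite[Section~3.3.2]{Nes04}. Hijazi, Bonami, and Ouorou~\cite{HBO14} gave
an integer example in which disaggregation removes an exponential slowdown.
Song and Luedtke~\cite{SL15} showed that, for simple recourse, there exists an
exact scenario partition whose size is independent of $N$.

Rates are also known for methods with other master problems. Level and
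regularized methods have bounds polynomial in
$1/\epsilon$~\cite{LNN95,BLZ23}, which can be improved by using the sharpness
constant of the instance~\cite{BLZ23}. Vaidya's method~\cite{Vai96} needs
$O(n\log(n/\epsilon))$ evaluations for any convex function.
Theorem~\ref{th:linear} shows that the ordinary multicut method attains this
order when $P$ is bounded. Theorem~\ref{th:sampled} shows that on sampled
problems it improves exponentially on the $O(\log N)$ evaluations that
Vaidya's bound gives for accuracy $1/N$.

Our proofs draw on several known ideas. Clarkson~\cite{Cla95} observed that
adding all violated constraints of a linear program always adds a member of an
optimal basis, and Lemma~\ref{lem:window} can be read as an analogue for sums.
It relies on the bound on total $\ell_1$ sensitivity used in the theory of
coresets~\cite{DDHKM09,LS10}, and on upper models of the kind used by van
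Ackooij and Frangioni~\cite{vAF18}. The fact that only a few observations are
relevant near the solution of a sampled problem was exploited for regression
by Portnoy and Koenker~\cite{PK97}.

\section{L-Shaped Methods}\label{sec:methods}

We first state the method and then isolate the properties of its iterates that
the analysis uses.

\subsection{The Method with Clusters}

Partition the scenarios into clusters $\cN_1,\dots,\cN_T$, and let
$\cQ_{[j]}=\sum_{i\in\cN_j}p_i\cQ_i$. A \emph{cut} for cluster $j$ is obtained
by choosing one piece of each scenario in $\cN_j$ and adding these pieces with
weights $p_i$. Thus $\cQ_{[j]}$ is the maximum of its cuts. A cut is
\emph{tight} at $x$ if it equals $\cQ_{[j]}$ there. Solving \eqref{eq:second}
by the simplex method for each $i\in\cN_j$ returns a cut that is tight at $x$.
Given nonempty sets $\cC^k_j$ of cuts, define
\[
m^k_{[j]}(x)=\max_{\varphi\in\cC_j^k}\varphi(x),\qquad
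m_k(x)=c^\top x+\sum_{j=1}^T m^k_{[j]}(x),\qquad L_k=\min_{x\in X}m_k(x).
\]

\begin{tabbing}
\qquad\=\quad\=\quad\=\kill
\>\textbf{Algorithm LS}\\
\>choose $x^0\in X$ and a tolerance $\epstol\ge0$;\\
\>for each $j$, let $\cC_j^1$ consist of a cut that is tight at $x^0$;\\
\>\textbf{for} $k=1,2,\dots$\\
\>\>let $x^k$ be any minimizer of $m_k$ over $X$;\\
\>\>for each $j$, add to $\cC^k_j$ a cut that is tight at $x^k$, giving $\cC^{k+1}_j$;\\
\>\>\textbf{if} $\cQ(x^k)-L_k\le\epstol$ \textbf{then} stop;\\
\>\textbf{end (for)}
\end{tabbing}

The cases $T=1$ and $T=N$ are the single-cut and multicut methods. Since
$L_k\le\cQ^*$, the method stops at a point that is within $\epstol$ of optimal.

\subsection{Admissible Sequences and the Asynchronous Variant}\label{sec:async}

\begin{definition}\label{def:adm}
Points $x^0,x^1,\ldots\in X$ and sets of cuts $\cC_j^k$ form an
\emph{admissible sequence} if, for all $k\ge1$ and all $j$,
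\begin{itemize}
\item[(i)] $x^k$ minimizes $m_k$ over $X$;
\item[(ii)] for each $l<k$, the set $\cC_j^k$ contains a cut that is tight at $x^l$;
\item[(iii)] $\cC_j^k\subset\cC_j^{k+1}$.
\end{itemize}
\end{definition}

Algorithm LS, continued past its stopping test, generates an admissible
sequence. This remains true if cuts that are not violated are omitted, or if
further cuts are added. Our upper bounds hold for all admissible sequences, so
they do not depend on how ties are broken.

They also cover the asynchronous method ALS of~\cite{LW03}, which solves a new
master problem before all clusters have reported on the previous point. Set
$k_0=0$, and let $k_{i+1}$ be the first iteration whose master problem contains
the results of all $T$ clusters at $x^{k_i}$. The subsequence
$x^{k_0},x^{k_1},\dots$, with its sets of cuts, is admissible. If no result
misses more than $\tau$ master problems, then $k_{i+1}-k_i\le\tau+1$. Each of
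our upper bounds therefore holds for ALS after multiplication by $\tau+1$.

\section{Linear Convergence on Every Problem}\label{sec:linear}

In this section $P\ge2$ is an upper bound on the number of different cuts of
any one cluster, and
\[
K=2(n+1)(P-1).
\]
We show that $K$ iterations halve the error in the lower bound, and then that
this rate cannot be improved by more than a constant factor.

\subsection{Analysis of the Method}

Call cluster $j$ \emph{exact} at iteration $k$ if
$m^k_{[j]}(x^k)=\cQ_{[j]}(x^k)$. Otherwise $\cC^{k+1}_j$ is strictly larger
than $\cC_j^k$. Hence
\begin{equation}\label{eq:budget}
\text{each cluster is inexact at no more than $P-1$ iterations.}
\end{equation}
Counting the clusters with equal weights gives the classical bound
$1+T(P-1)$. We count them instead with weights whose sum is at most $n+1$.
These come from an Auerbach basis, as in~\cite{DDHKM09}.

\begin{lemma}\label{lem:weights}
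Let $a_0,\dots,a_T$ be affine functions on $\R^n$. There are weights
$w_j\ge0$ with $\sum_jw_j\le n+1$ such that
\[
|a_j(x)|\le w_j\sum_{i=0}^T|a_i(x)|\qquad\text{for all $j$ and all }x\in\R^n.
\]
\end{lemma}

\begin{proof}
The vectors $(a_0(x),\dots,a_T(x))$ span a subspace $V$ of dimension
$r\le n+1$. Choose $u_1,\dots,u_r$ in the $\ell_1$ unit ball of $V$ to maximize
the absolute value of their determinant, in any fixed coordinates on $V$. By
Cramer's rule, each $e\in V$ equals $\sum_l\alpha_lu_l$ with
$|\alpha_l|\le\|e\|_1$. The weights $w_j=\sum_l|(u_l)_j|$ have the required
properties.
\end{proof}

The iterates $x^k,\dots,x^{k+K}$ also define an upper bound on $\cQ^*$. Let
$U_k$ be the value of the linear program
\begin{equation}\label{eq:upper}
\begin{aligned}
\min_{x,\,\alpha\ge0}\quad& c^\top x+\sum_{j=1}^T\sum_{l=k}^{k+K}\alpha_{jl}\cQ_{[j]}(x^l)\\
\text{subject to}\quad&\sum_{l=k}^{k+K}\alpha_{jl}x^l=x,\quad
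\sum_{l=k}^{k+K}\alpha_{jl}=1,\qquad j=1,\dots,T,
\end{aligned}
\end{equation}
and let $\hat x^k$ be the $x$ part of a solution. This program uses only
function values that are already known. By convexity, $\hat x^k\in X$ and
$\cQ^*\le\cQ(\hat x^k)\le U_k$.

\begin{lemma}\label{lem:window}
For every admissible sequence and every $k\ge1$,
\[
U_k-L_k\le2\,(L_{k+K}-L_k).
\]
\end{lemma}

\begin{proof}
It is convenient to treat the first-stage cost as a cluster that is always
exact, by setting $\cQ_{[0]}(x)=m^l_{[0]}(x)=c^\top x$. We compare dual
solutions of the master problem and of \eqref{eq:upper}.

The optimality conditions for $x^k$ provide affine functions
$\lambda_j\le m^k_{[j]}$, $j=1,\dots,T$, such that
$c^\top x+\sum_{j\ge1}\lambda_j(x)\ge L_k$ on $X$. Put
$\lambda_0=L_k-\sum_{j\ge1}\lambda_j$. By (iii),
\begin{equation}\label{eq:lambda}
\sum_{j=0}^T\lambda_j\equiv L_k,\qquad
\lambda_j\le m^l_{[j]}\ \text{ on $X$ for all $j\ge0$ and } l\ge k.
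\end{equation}
Linear programming duality for \eqref{eq:upper} provides affine functions
$\psi_1,\dots,\psi_T$ such that, with $\psi_0(x)=c^\top x$,
\begin{equation}\label{eq:psi}
\sum_{j=0}^T\psi_j\equiv U_k,\qquad
\psi_j(x^l)\le\cQ_{[j]}(x^l)\ \text{ for all $j\ge0$ and } k\le l\le k+K.
\end{equation}
Let $a_j=\psi_j-\lambda_j$, and let $w_j$ be the weights of
Lemma~\ref{lem:weights}. The sum of the $a_j$ is the constant $G=U_k-L_k$.
Put $D=L_{k+K}-L_k\ge0$, and suppose for contradiction that $G>2D$.

Fix $l$ with $k\le l\le k+K$. By \eqref{eq:lambda}, the numbers
$\sigma_j=m^l_{[j]}(x^l)-\lambda_j(x^l)$ are nonnegative, and their sum is
$L_l-L_k\le D$. If cluster $j$ is exact at iteration $l$, then
$a_j(x^l)\le\sigma_j$ by \eqref{eq:psi}. The positive parts of the numbers
$a_j(x^l)$ over the exact clusters therefore add up to at most $D$. Over all
clusters they add up to $(S+G)/2$, where $S=\sum_j|a_j(x^l)|\ge G>0$. Writing
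$I_l$ for the set of inexact clusters, we obtain
\[
S\sum_{j\in I_l}w_j\ \ge\ \sum_{j\in I_l}|a_j(x^l)|\ \ge\ \frac{S+G}2-D\ >\ \frac S2 .
\]
So the inexact clusters have total weight above $1/2$ at each of these $K+1$
iterations. Summing over $l$ and using \eqref{eq:budget} gives
$(K+1)/2<(P-1)(n+1)=K/2$, a contradiction.
\end{proof}

\begin{theorem}\label{th:linear}
For every problem \eqref{eq:problem}, every admissible sequence, and every
$k\ge1$,
\[
\cQ^*-L_{k+K}\le\tfrac12(\cQ^*-L_k),\qquad
\cQ(\hat x^k)-L_{k+K}\le U_k-L_{k+K}\le\cQ^*-L_k .
\]
In particular, let $0<\epsilon<1$ and $k=1+K\lceil\log_2(1/\epsilon)\rceil$.
After $k+K$ iterations and one solution of \eqref{eq:upper}, we have a feasible
point whose error is certified to be at most $\epsilon(\cQ^*-L_1)$.
\end{theorem}

\begin{proof}
Since $\cQ^*\le U_k$, Lemma~\ref{lem:window} gives
$L_{k+K}-L_k\ge\frac12(\cQ^*-L_k)$, which is the first claim. The lemma also
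gives $U_k-L_{k+K}\le L_{k+K}-L_k\le\cQ^*-L_k$. The last claim follows by
applying the first one repeatedly.
\end{proof}

\subsection{Lower Bounds}

A maximum of $P$ affine functions is the value of a second-stage problem
\eqref{eq:second} in which $W$ and $q_i$ are fixed and $\Pi_i$ is a simplex with
$P$ vertices. We may therefore specify examples by listing the pieces of
$p_i\cQ_i$. A \emph{run} of Algorithm LS includes a choice of $x^0$ and a
choice among tied solutions of the linear programs.

\begin{theorem}\label{th:tight}
Let $n\ge5$, $P\ge2$, $J\ge1$, and $n'=\lfloor n/5\rfloor$. There are a problem
with $N=Jn'$ scenarios of $P$ pieces each, and a run of Algorithm LS with $T=N$
and $\epstol=0$, such that for $a=1,\dots,J$,
\[
\cQ^*-L_k\ge64^{-a}(\cQ^*-L_1)>0\qquad\text{whenever }1\le k\le a\,n'(P-1).
\]
\end{theorem}

\begin{proof}
Take $n'$ disjoint blocks of five coordinates. Let $v_b(t,z)$ equal
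$(1,t,t^2,z,z^2)$ in block $b$ and zero elsewhere. Put $t_a=4^{-a}$ and
$x^0=\sum_bv_b(1,0)$. Let $X$ be the convex hull of $0$, $x^0$, and the points
$v_b(t_a,z)$ with $1\le b\le n'$, $1\le a\le J$, and $z=1,\dots,P-1$.

Define linear functions of the coordinates in block $b$ by
\begin{align*}
A_{ab}(v_b(t,z'))&=64^{-a}\,(t/t_a)(2-t/t_a),\\
D_{abz}(v_b(t,z'))&=\Lambda\bigl[\eta-(t-t_a)^2-(z'-z)^2\bigr].
\end{align*}
The function $D_{abz}$ is positive at $v_b(t_a,z)$. Choose $\eta>0$ small and
then $\Lambda$ large, so that $D_{abz}<\min(0,-A_{ab})$ at $v_b(1,0)$ and at
all the other points of block $b$ listed above. Scenario $(a,b)$ has the pieces
$0$, $-A_{ab}$, and $D_{abz}$ for $z=1,\dots,P-2$. We take $c=0$, so that
$\cQ^*=\cQ(0)=0$.

At $x^0$ each scenario returns $-A_{ab}$. Say that block $b$ is in state
$(a,z)$ if the following three conditions hold.
\begin{itemize}
\item The model contains the piece $0$ of every scenario $(a',b)$ with $a'<a$.
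\item For scenario $(a,b)$ it contains exactly $-A_{ab}$ and
$D_{ab1},\dots,D_{ab,z-1}$.
\item For $a'>a$ it contains only $-A_{a'b}$.
\end{itemize}
Every block starts in state $(1,1)$. Let $S$ be the sum of the functions
$A_{ab}$ over all scenarios whose piece $0$ has not yet been found. Then $S$ is
linear, and the model is at least $-S$.

Consider a block in state $(a,z)$ with $a\le J$. At $v_b(t,\cdot)$ we have
$S<0$ if $t\ge4t_a$, and $S\le(\frac7{16}+\frac1{63})64^{-a}$ if
$0<t\le t_a/4$. At $t=t_a$ we have
\[
64^{-a}\ \ge\ S\ \ge\ 64^{-a}\Bigl(1-\sum_{i\ge1}64^{-i}16^i\Bigr)=\tfrac23\,64^{-a}.
\]
Moreover, $S(0)=0$ and $S(x^0)\le0$. So $S$ is maximized over $X$ at
$v_b(t_a,z)$ for some block $b$ in some state $(a,z)$. The model equals $-S$ at
this point, which is therefore a solution of the master problem. We take it as
the next iterate.

At this iterate, scenario $(a,b)$ returns $D_{abz}$ if $z\le P-2$ and the piece
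$0$ if $z=P-1$. Every other scenario is exact and can return a piece that is
already in the model. Block $b$ thus advances by one state, to $(a,z+1)$ or
$(a+1,1)$, and no other block changes.

If $k\le an'(P-1)$, then at iteration $k$ some block has advanced fewer than
$a(P-1)$ times. It follows that $\cQ^*-L_k\ge\frac23 64^{-a}$. Since
$\cQ^*-L_1\le1/64$, the theorem follows.
\end{proof}

The next example is modeled on the one for Kelley's method
in~\cite[Section~3.3.2]{Nes04}.

\begin{theorem}\label{th:single}
For $n\ge3$ there are a problem with $2n-1$ scenarios of two pieces each, and a
run of Algorithm LS with $T=1$ and $\epstol=0$, such that
$L_1=L_2=\dots=L_{2^{n-1}}<\cQ^*$.
\end{theorem}

\begin{proof}
Let $d=n-1$, $\theta=1-1/d$, and $X=[0,1]\times[-1,1]^d$. Writing
$u_+=\max(u,0)$, let
\[
\cQ(t,z)=-t+(2t-1)_++\sum_{i=1}^d\bigl[(z_i-\theta)_++(-z_i-\theta)_+\bigr],
\]
where $-t$ is the first-stage cost. Then $\cQ^*=-1/2$. The cut at $x^0=0$ is
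zero, so every model is at least $-1$ on $X$. For $\sigma\in\{-1,1\}^d$, the
cut at $(1,\sigma)$ is $2t+\sigma^\top z-d$, which is at most zero at
$(1,\sigma')$ for every other sign vector $\sigma'$. Each point $(1,\sigma')$
that has not been visited is thus a minimizer of the model, with value $-1$.
The run visits these $2^d$ points in turn.
\end{proof}

\subsection{Discussion}

For simple recourse, each row of each scenario can be given its own cuts, so
that $P=2$. The same value applies to the minimization of conditional
value-at-risk with linear losses, and to least absolute deviations regression.
In these cases the multicut method halves its error every $2(n+1)$ iterations.
For a general matrix $W$, the number $P$ may be exponential in the size of $W$.
Theorem~\ref{th:tight} shows that the dependence on $P$ cannot be avoided in the
worst case.

Theorem~\ref{th:linear} makes no claim about the values $\cQ(x^k)$ themselves,
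which is why we use \eqref{eq:upper} to recover a solution. Nor does it bound
the time to exact termination independently of $N$. The run in
Theorem~\ref{th:tight} takes at least $N(P-1)$ iterations to terminate, even for
$n=5$. We show next that sampled problems behave much better in both respects.

\section{Termination on Sampled Problems}\label{sec:sampled}

We now take $p_i=1/N$, $q_i=q$, and $B_i=B$, and let $h_1,\dots,h_N$ be
independent copies of a random vector $h$ with finite mean. Let
$\cQ_\infty=\E\,\cQ$ be the true objective. The clusters are chosen before the
sample is drawn, and each has at most $s=\lceil N/T\rceil$ scenarios. Norms and
balls are Euclidean.

\begin{assumption}\label{ass}\mbox{}
\begin{itemize}
\item[(i)] For every matrix $A$ with one row or two rows, of full row rank, the
vector $Ah$ has a bounded density.
\item[(ii)] For some minimizer $\bar x$ of $\cQ_\infty$ over $X$ and some
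$\rho>0$, the function $\cQ_\infty$ is strongly convex on
$\{x\in X:\|x-\bar x\|\le\rho\}$.
\end{itemize}
\end{assumption}

Condition (i) holds for nondegenerate Gaussian vectors and for bounded
densities with bounded support. Sufficient conditions for (ii) are given by
Schultz~\cite{Sch94}. In this section, constants may depend on $W,q,B,c,X$ and
the law of $h$, and on $\delta$ where it appears. They do not depend on $N$, $T$,
or the sample.

\subsection{Properties of the Sample}

Let $\pi_1,\dots,\pi_{P_0}$ be the vertices of the common dual polytope. The
pieces of scenario $i$ are $\ell_{iv}(x)=\pi_v^\top(h_i-Bx)$, with gradients
$g_v=-B^\top\pi_v$. Let $\cG$ be the finite set of all differences $g_w-g_v$.
Multiplying $c$, $q$, and $\epstol$ by a common positive constant does not
change the iterates, so we may assume that $\|\nu\|\le1$ for all $\nu\in\cG$.
We write $\Phi=N\cQ$.

The \emph{deficit} of piece $v$ of scenario $i$ at $z$ is
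$\cQ_i(z)-\ell_{iv}(z)\ge0$. It is a $1$-Lipschitz function of $z$. To count
the kinks near $z$, define
\begin{gather*}
n_i(r,z)=\#\{v:\cQ_i(z)-\ell_{iv}(z)\le r\}-1,\qquad
n_{[j]}(r,z)=\sum_{i\in\cN_j}n_i(r,z),\\
Y(r,z)=\sum_{j}n_{[j]}(r,z),\qquad
Z(r,z)=\sum_{j:\ n_{[j]}(r,z)\ge2}n_{[j]}(r,z).
\end{gather*}
Thus $Y$ counts all nearby kinks, and $Z$ counts those that share their cluster
with another one.

\begin{lemma}\label{lem:sample}
Let Assumption~\ref{ass} hold, and fix $\delta>0$. There are constants
$C_1\ge1$, $\mu>0$, and $C_\delta$ such that, for all large $N$ and all $T$, the
following statements hold together with probability at least $1-1/N$, where
$r_0=C_1(\log N)/N$.
\begin{itemize}
\item[(a)] $\Phi(x)-\Phi(x^*)\ge\mu N\|x-x^*\|^2$ for every solution $x^*$ of
\eqref{eq:problem} and every $x\in X$ with $\|x-x^*\|\ge r_0$.
\item[(b)] $Y(r,z)\le C_1Nr$ for all $z\in X$ and $r\ge r_0$.
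\item[(c)] $Z(r,z)\le C_1(Nsr^2+\log N)$ for all $z\in X$ and $r_0\le r\le1/s$.
\item[(d)] If $T\ge N^\delta$, then $Z((\log N)^2/N,z)\le C_\delta$ for all
$z\in X$.
\end{itemize}
\end{lemma}

\begin{proof}
We use union bounds over $N^{-3}$-nets, which have $O(N^{3n})$ points. Let
$A=6n+3$, so that individual failure probabilities $O(N^{-A})$ are small enough
even when we range over pairs of net points.

We begin with the counts. If $n_i(r,z)\ge1$, then
$|(\pi_v-\pi_w)^\top(h_i-Bz)|\le r$ for two distinct vertices. If
$n_i(r,z)\ge2$, then two such inequalities hold with linearly independent
vectors, because three vertices of a polytope are never collinear. By
Assumption~\ref{ass}(i), there is a constant $\gamma$ such that
\[
\Pr[n_i(r,z)\ge1]\le\gamma r,\qquad \Pr[n_i(r,z)\ge2]\le\gamma r^2 .
\]
Since $n_i\le P_0$, we have $\E\lambda^{n_i/P_0}\le1+\gamma r\lambda$ for
$\lambda\ge1$. If $n_{[j]}\ge2$, then either one scenario of the cluster has
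$n_i\ge2$, or two have $n_i\ge1$. By independence,
\[
\E\bigl[\lambda^{n_{[j]}/P_0}\,\mathbf 1\{n_{[j]}\ge2\}\bigr]
\le\bigl(s\gamma r^2\lambda+s^2\gamma^2r^2\lambda^2\bigr)(1+\gamma r\lambda)^s .
\]
The right side is $O(s^2r^2\lambda^2)$ when $sr\lambda\le12$. Using $Ts\le2N$,
we obtain, for a constant $C$,
\begin{equation}\label{eq:mgf}
\E e^{Y/P_0}\le\exp(e\gamma Nr),\qquad
\E\lambda^{Z/P_0}\le\exp(CNsr^2\lambda^2)\quad\text{if }sr\lambda\le12 .
\end{equation}

Fix $z$ and $r$. By Markov's inequality, $Y\le P_0(e\gamma Nr+A\log N)$ except
with probability $N^{-A}$. Taking $\lambda=e$ shows likewise that
$Z\le P_0(Ce^2Nsr^2+A\log N)$ for $r\le4/s$. For (d), take
$\lambda=N^{\delta/3}$ and $r=2(\log N)^2/N$. Since $s\le2N^{1-\delta}$, both
$sr\lambda$ and $Nsr^2\lambda^2$ tend to zero. Hence $Z\le3AP_0/\delta$ except
with probability $2N^{-A}$.

Apply these bounds at the points of a net of $X$, using for (b) and (c) the
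radii that are powers of two between $1/N$ and $4$. The counts are
nondecreasing in $r$. Because deficits are $1$-Lipschitz, a count at $(r,z)$ is
at most the count at $(r+\|z-z'\|,z')$. This proves (b)--(d) when $C_1$ is
large enough. For $r\ge1$, statement (b) follows from $Y\le P_0N$.

We turn to (a). Let $X_\rho$ be the set in Assumption~\ref{ass}(ii), and let
$\sigma$ be the modulus of strong convexity. For $x,z\in X_\rho$, put
\[
J(x,z)=\Phi(x)+\Phi(z)-2\Phi\bigl(\tfrac{x+z}2\bigr).
\]
This is a sum of $N$ independent terms that lie in $[0,\|x-z\|/2]$, and
$\E J\ge\sigma N\|x-z\|^2/4$. The multiplicative Chernoff bound gives
\[
\Pr\bigl[J(x,z)<\sigma N\|x-z\|^2/8\bigr]\le\exp(-\sigma N\|x-z\|/16).
\]
If $\|x-z\|\ge r_0/2$ and $C_1$ is large, this is at most $N^{-A}$. Take a
union bound over such pairs in a net of $X_\rho$. Rounding to the net changes
$J$ by $O(N^{-2})$, whereas $Nr_0^2\ge1/N$. We conclude that
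\begin{equation}\label{eq:J}
J(x,z)\ge\sigma N\|x-z\|^2/16\qquad
\text{for all $x,z\in X_\rho$ with }\|x-z\|\ge r_0 .
\end{equation}

The variables $\cQ_i(x)-\cQ_i(\bar x)$ are uniformly bounded and Lipschitz on
$X$. By Hoeffding's inequality on a net, $\cQ(x)-\cQ(\bar x)$ is uniformly
within $N^{-1/3}$ of its expectation, except with probability $o(1/N)$. This
expectation is at least $\sigma\rho^2/8$ when $\|x-\bar x\|\ge\rho/2$. So every
solution $x^*$ lies within $\rho/2$ of $\bar x$.

Optimality of $x^*$ gives $\Phi(x)-\Phi(x^*)\ge J(x,x^*)$. Hence \eqref{eq:J}
proves (a) for $\|x-x^*\|\le\rho/2$. Convexity along rays from $x^*$ extends it
to the bounded set $X$, with a smaller constant $\mu$.
\end{proof}

\subsection{Analysis of the Method}

The rest of the analysis is deterministic. Fix a sample for which the
conclusions of Lemma~\ref{lem:sample} hold, a solution $x^*$, and an admissible
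sequence. All counts are now taken at $z=x^*$, and we omit that argument. Let
$\cB_R$ be the closed ball of radius $R$ about $x^*$, and write $y=x-x^*$ for
the displacement of a point $x$.

We count the iterates in three regions: far from $x^*$
(Lemma~\ref{lem:far}), at distances below $1/s$ (Lemma~\ref{lem:square}), and in
a final ball of radius $O(r_0)$ (Lemma~\ref{lem:final}). We never need the
iterates to approach $x^*$ monotonically.

When we consider an iterate $x^k$ with $k\ge1$, we write
\[
F_j=N\cQ_{[j]},\qquad M_j=Nm^k_{[j]},\qquad E_j=F_j-M_j\ge0,
\]
and we scale cuts by $N$ as well. Property (i) of Definition~\ref{def:adm} is
used only through the inequality
\begin{equation}\label{eq:only}
m_k(x^k)\le m_k(x^*).
\end{equation}
Since $m_k$ is convex, \eqref{eq:only} implies that
\begin{equation}\label{eq:segment}
\sum_j\bigl[E_j(x')-E_j(x^*)\bigr]\ge\Phi(x')-\Phi(x^*)
\qquad\text{for every $x'$ on the segment }[x^*,x^k].
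\end{equation}

For each scenario, fix a piece with zero deficit at $x^*$, and call it the
\emph{main} piece. If $n_i(R)=0$, every other piece has positive deficit
throughout $\cB_R$. Scenario $i$ then coincides with its main piece on that
ball.

\begin{lemma}\label{lem:far}
If $x^l,x^k\in\cB_R$ and $l<k$, then
\begin{equation}\label{eq:error}
\sum_jE_j(x^k)\le Y(R)\,\|x^k-x^l\|.
\end{equation}
For $R\ge2r_0$, the number of iterates in $\cB_R\setminus\cB_{R/2}$ is bounded
by a constant.
\end{lemma}

\begin{proof}
The model contains cuts that are tight at $x^l$. Their pieces have deficit at
most $\|x^k-x^l\|$ at $x^k$, and the deficit is zero for scenarios with
$n_i(R)=0$. This proves \eqref{eq:error}. If also $x^k\notin\cB_{R/2}$, then
\eqref{eq:segment} and Lemma~\ref{lem:sample}(a),(b) give
\[
\mu NR^2/4\le\sum_jE_j(x^k)\le C_1NR\,\|x^k-x^l\| .
\]
The iterates in the shell are therefore at least $\mu R/(4C_1)$ apart. A volume
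comparison bounds their number.
\end{proof}

To do better we must use the separate cuts. Given $R$, call cluster $j$
\emph{flat} if $n_{[j]}(R)=0$, \emph{simple} if $n_{[j]}(R)=n_{[j]}(3R)=1$, and
\emph{complex} otherwise. A complex cluster has $n_{[j]}(3R)\ge2$, so
\begin{equation}\label{eq:complex}
\sum_{j\text{ complex}}n_{[j]}(R)\le Z(3R).
\end{equation}

\begin{lemma}\label{lem:types}
Suppose that some iterate before $x^k$ lies in $\cB_R$. The following hold on
$\cB_R$.
\begin{itemize}
\item[(a)] If cluster $j$ is flat, then $E_j=0$.
\item[(b)] If cluster $j$ is simple, it has a \emph{normal} $\nu\in\cG$ and an
\emph{offset} $b\in[0,R]$ with the following properties. The function $F_j$ is
the maximum of two cuts, a \emph{main cut} $\varphi$ and a \emph{second cut}
$\varphi+\nu^\top y-b$. At least one of the two is in the model, and $M_j$ is
the maximum of those that are. The main cut is in the model if an earlier
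iterate in $\cB_R$ has $\nu^\top y<b$. The second cut is in the model if an
earlier iterate in $\cB_R$ has $\nu^\top y>b$.
\item[(c)] If cluster $j$ is complex, then
$E_j(x)-E_j(x^*)\le2n_{[j]}(R)\|y\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\varphi$ be the sum of the main pieces of the cluster. For a flat cluster
it is the only cut that is tight anywhere in $\cB_R$, which gives (a).

A simple cluster has exactly one piece, other than the main pieces, whose
deficit $b$ at $x^*$ is at most $R$. Substituting it for the main piece of its
scenario gives the second cut. Every other cut contains a piece with deficit
above $3R$ at $x^*$, and so lies more than $2R$ below $F_j$ on $\cB_R$. The main
and second cuts differ by at most $2R$ on $\cB_R$, so both lie above all the
other cuts there. Statement (b) now follows from
Definition~\ref{def:adm}(ii).

For (c), note that a cut which is tight at an earlier iterate in $\cB_R$ lies at
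most $n_{[j]}(R)R$ below $F_j$ at $x^*$. The same is then true of a cut $\psi$
of the model that attains $M_j(x^*)$. In a scenario with $n_i(R)=0$, any piece
other than the main one has deficit above $R$ at $x^*$. So $\psi$ departs from
the main piece in at most $n_{[j]}(R)$ such scenarios. There are at most
$n_{[j]}(R)$ scenarios with $n_i(R)\ge1$. On $\cB_R$, the function $F_j-\psi$ is
thus a sum of at most $2n_{[j]}(R)$ deficits, each of them $1$-Lipschitz.
Finally, $E_j\le F_j-\psi$, with equality at $x^*$.
\end{proof}

The next two proofs use the same counting device. For each $\nu\in\cG$, divide
the real line into a few intervals. Call an iterate in $\cB_R$ \emph{novel} if,
for some $\nu$, the number $\nu^\top y$ lies in an interval that no earlier
iterate in $\cB_R$ has visited. The number of novel iterates is at most the
total number of intervals. The first iterate in $\cB_R$ is novel, so
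Lemma~\ref{lem:types} applies to every iterate in $\cB_R$ that is not novel.

\begin{lemma}\label{lem:square}
There is a constant $C_2\ge3$ such that, whenever $r_0\le R\le1/(3s)$, at most
$3|\cG|$ iterates satisfy
\[
C_2\max(sR^2,r_0)<\|x^k-x^*\|\le R .
\]
\end{lemma}

\begin{proof}
Put
\[
t=\max\Bigl(r_0,\frac{6Z(3R)}{\mu N}\Bigr),\qquad
\kappa=\min\Bigl(1,\frac{\mu}{3C_1}\Bigr).
\]
By Lemma~\ref{lem:sample}(c), we have $t/\kappa\le C_2\max(sR^2,r_0)$ for a
suitable constant $C_2$. For each $\nu$ we use the intervals $(-\infty,0)$,
$[0,t]$, and $(t,\infty)$. It suffices to show that every iterate
$x^k=x^*+y$ with $t/\kappa<\|y\|\le R$ is novel.

Suppose that one is not, and let $y'=ty/\|y\|$ and $x'=x^*+y'$. By
\eqref{eq:segment} and Lemma~\ref{lem:sample}(a),
\begin{equation}\label{eq:need}
\sum_j\bigl[E_j(x')-E_j(x^*)\bigr]\ge\mu Nt^2 .
\end{equation}
Flat clusters contribute nothing to this sum, and neither do simple clusters
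that have both cuts in the model. By Lemma~\ref{lem:types}(c) and
\eqref{eq:complex}, the complex clusters contribute at most
$2Z(3R)t\le\mu Nt^2/3$.

A simple cluster that has only its second cut contributes
$(b-\nu^\top y')_+-b$. This is positive only if $\nu^\top y<0$. In that case an
earlier iterate in $\cB_R$ also had a negative value of $\nu^\top y$, and the
main cut would be in the model. So these clusters contribute at most zero.

A simple cluster that has only its main cut contributes $(\nu^\top y'-b)_+$.
If this is positive, then $b<t$. We cannot then have $\nu^\top y>t$, for an
earlier iterate in $\cB_R$ would have visited the same interval, and the second
cut would be in the model. Thus $\nu^\top y\le t$, and
$\nu^\top y'\le t^2/\|y\|\le\kappa t$. At most $Y(t)\le C_1Nt$ simple clusters
have $b<t$, so these clusters contribute at most
$\kappa C_1Nt^2\le\mu Nt^2/3$.

The sum in \eqref{eq:need} is therefore at most $\frac23\mu Nt^2$, a
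contradiction.
\end{proof}

\begin{lemma}\label{lem:final}
For any $R>0$, at most $4|\cG|+2^{Z(3R)}$ iterates $x^k\in\cB_R$ have
$\cQ(x^k)>m_k(x^k)$.
\end{lemma}

\begin{proof}
For $\nu\in\cG$, let $b_\nu$ be the least positive offset of a simple cluster
with normal $\nu$, or $+\infty$ if there is none. We use the intervals
$(-\infty,0)$, $\{0\}$, $(0,b_\nu]$, and $(b_\nu,\infty)$, so there are at most
$4|\cG|$ novel iterates.

A complex cluster has at most $2^{n_{[j]}(R)}$ cuts that are tight somewhere in
$\cB_R$. It acquires a new one whenever it is inexact at an iterate in $\cB_R$.
Since $n_{[j]}(R)\ge1$ for such a cluster, \eqref{eq:complex} shows that there
are at most $2^{Z(3R)}$ iterates in $\cB_R$ at which some complex cluster is
inexact.

Let $x^k=x^*+y\in\cB_R$ be an iterate that is not novel and at which all complex
clusters are exact. We show that every cluster is exact there. By optimality of
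$x^*$, there are subgradients $\gamma_j\in\partial F_j(x^*)$ with
$(Nc+\sum_j\gamma_j)^\top y\ge0$. Together with \eqref{eq:only}, this gives
\begin{equation}\label{eq:terms}
\sum_j\theta_j\le0,\qquad\text{where }\theta_j=M_j(x^k)-M_j(x^*)-\gamma_j^\top y .
\end{equation}
An exact cluster has $\theta_j\ge F_j(x^k)-F_j(x^*)-\gamma_j^\top y\ge0$. The
flat and complex clusters are exact. A simple cluster with $b=0$ or with
$\nu^\top y\le0$ is also exact, by Lemma~\ref{lem:types}(b), because an earlier
iterate in $\cB_R$ had the same sign of $\nu^\top y$.

There remain the simple clusters with $b>0$ and $\nu^\top y>0$. For these,
$\gamma_j$ is the gradient of the main cut, and
\[
\theta_j=\begin{cases}
0&\text{if the model has only the main cut},\\
(\nu^\top y-b)_+&\text{if it has both cuts},\\
\nu^\top y&\text{if it has only the second cut}.
\end{cases}
\]
All the terms in \eqref{eq:terms} are thus nonnegative, so all are zero. This
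rules out the third case.

An inexact cluster must therefore have only its main cut, and it must satisfy
$\nu^\top y>b\ge b_\nu$. An earlier iterate in $\cB_R$ then visited the interval
$(b_\nu,\infty)$. Hence a simple cluster with normal $\nu$ and offset $b_\nu$
has its second cut in the model. Its term in \eqref{eq:terms} is positive,
which is impossible.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{th:sampled}
Let Assumption~\ref{ass} hold, and fix $\delta>0$. There is a constant $C$ such
that, for all large $N$ and all $1\le T\le N$, the following holds with
probability at least $1-1/N$. Every admissible sequence has an index
\[
1\le k\le C\bigl(\log(N/T)+\log\log N\bigr)
\]
for which
\[
\cQ(x^k)-L_k\le C\Bigl(\frac{\log N}N\Bigr)^2,
\qquad\text{and indeed}\qquad
\cQ(x^k)=L_k=\cQ^*\ \text{ if }T\ge N^\delta .
\]
In particular, the multicut method with $\epstol=0$ terminates at an exact
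solution within $C\log\log N$ iterations.
\end{theorem}

\begin{proof}
Let $r_f=C_2r_0$ and $R_0=1/(2C_2s)$. Applying Lemma~\ref{lem:far} to dyadic
shells shows that $O(1+\log s)$ iterates are farther than $\max(R_0,r_f)$ from
$x^*$.

Define $R_{l+1}=C_2sR_l^2$, so that $C_2sR_l=2^{-2^l}$. As long as $R_l>r_f$,
Lemma~\ref{lem:square} shows that at most $3|\cG|$ iterates have distance in
$(\max(R_{l+1},r_f),R_l]$. We have $R_l\le r_f$ as soon as
$l\ge\log_2\log_2N$. In all, therefore, only $O(\log(N/T)+\log\log N)$ iterates
lie outside $\cB_{r_f}$.

By \eqref{eq:error} and Lemma~\ref{lem:sample}(b), the second iterate in
$\cB_{r_f}$ satisfies $\cQ(x^k)-m_k(x^k)\le2C_1r_f^2$. This is the first claim.
If $T\ge N^\delta$ and $N$ is large, then $3r_f\le(\log N)^2/N$, so
$Z(3r_f)\le C_\delta$ by Lemma~\ref{lem:sample}(d). By Lemma~\ref{lem:final},
all but a bounded number of the iterates in $\cB_{r_f}$ satisfy
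$\cQ(x^k)=m_k(x^k)$. This is the second claim.
\end{proof}

\subsection{Lower Bounds}

Both terms in Theorem~\ref{th:sampled} are needed already for a newsvendor
problem. Fix an irrational number $\bar x\in(1/40,1/20)$, let $h$ be uniform on
$[0,1]$, and consider
\begin{equation}\label{eq:news}
\cQ(x)=-\bar x\,x+\frac1N\sum_{i=1}^N(x-h_i)_+,\qquad X=[0,1/4].
\end{equation}
Here $\cQ_\infty(x)=x^2/2-\bar x\,x$, so Assumption~\ref{ass} holds. We take all
clusters to have exactly $s$ scenarios.

\begin{theorem}\label{th:sampledlb}
Apply Algorithm LS to \eqref{eq:news} with $x^0=0$. There are absolute constants
$c_0,C>0$ such that, for large $N$, each of the following holds for all runs
with probability at least $1-1/N$.
\begin{itemize}
\item[(a)] If $s\ge(\log N)^2$ and $\epstol\le1/N$, the method takes at least
$c_0\log s$ iterations.
\item[(b)] If $s=2$, none of the first $\log_2\log N-C$ iterates is optimal.
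\end{itemize}
\end{theorem}

A pair of scenarios in (b) can be regarded as one scenario with $h$ uniform on
$[0,1]^2$ and cost $\frac12[(x-h_1)_++(x-h_2)_+]$. This problem also satisfies
Assumption~\ref{ass}. So (b) gives a lower bound of order $\log\log N$ for the
full multicut method.

\begin{proof}
Almost surely the $h_i$ are distinct and $x^1=1/4$. Suppose that $a<b$ are
iterates with no other iterate between them, and put $H=b-a$. On $[a,b]$, the
model of a cluster is the maximum of its cuts from $a$ and from $b$. If the
cluster has $k_j\ge1$ sample points between $a$ and $b$, this model has a single
kink. The kink lies at the mean of these points, and the slope jumps there by
$k_j/N$. A sample point at $a$ or $b$ may or may not be counted, depending on
the solver.

\emph{Part (a).} By Chernoff's bound and a union bound over a fine grid, the
following holds with probability at least $1-1/N$ for some constant $C'$. For
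every cluster and every interval $I\subset[0,1]$ of length at least
$C'(\log N)/s$, the number of points of the cluster in $I$ is within one percent
of $s|I|$.

We maintain an interval $[a,b]$ such that the subgradient of $\cQ$ returned at
$a$ is negative and the one returned at $b$ is positive. Initially it is
$[0,1/4]$. No returned subgradient is zero, since $\bar x$ is irrational.

Suppose that $H\ge\max(10C'(\log N)/s,\,8N^{-1/2})$, and divide $[a,b]$ into ten
equal parts. Each cluster has nearly the same number of points in each part, so
its kink lies in the middle third of $[a,b]$. The next iterate $x$ therefore
lies in the middle third too. Each cluster has at least $0.099\,sH$ points in
each of the two outer parts, all at distance at least $H/5$ from $x$. It follows
that $\cQ$ exceeds the model at $x$ by at least $H^2/60>1/N$, so the method does
not stop. The new interval has length at least $H/3$.

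Since $s/\log N\ge\sqrt s$ and $N\ge s$, the threshold for $H$ is
$O(s^{-1/2})$. It takes $\Omega(\log s)$ iterations to reach it.

\emph{Part (b).} For fixed $a<b$ and $0\le w\le1$, the expected slope of the
model at $a+wH$ is $a-\bar x+H\,G_H(w)$, where $G_H$ is increasing,
\[
G_H(w)=(1-H)w+2Hw^2\quad\text{for }w\le\tfrac12,\qquad G_H(1-w)=1-G_H(w).
\]
Indeed, a point of $[a,b]$ shares that interval with its partner with
probability $H$. In that case their mean is below $a+wH$ with probability
$2w^2$, for $w\le1/2$.

The contribution of a pair to the slope is a bounded combination of indicators
of polygons in the plane, each with a bounded number of sides. By the
Vapnik--Chervonenkis inequality~\cite{VC71}, with probability at least $1-1/N$,
all one-sided slopes of the model are within $\eta=2N^{-1/3}$ of their
expectations, uniformly in $a$, $b$, and $w$. This allows for the $O(1/N)$
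effect of sample points at $a$ or $b$. On the same event, the one-sided slopes
of $\cQ$ at $x$ are within $\eta$ of $x-\bar x$.

We now maintain an interval $[a,b]$ that contains $\bar x$. Let $uH$ be the
distance from $\bar x$ to the nearer endpoint. We show that the conditions
\begin{equation}\label{eq:inv}
H\le1/4,\qquad H/10\le u\le3/10,
\end{equation}
which hold for $[0,1/4]$, are preserved as long as $\eta\le H^4/100$. By the
symmetry of $G_H$, we may suppose that the nearer endpoint is $a$.

The model decreases just to the right of $a$ and increases just to the left of
$b$. The next iterate is therefore an interior point $x=a+wH$, and
$|G_H(w)-u|\le\eta/H\le H^3/100$. Since $G_H(0.35)>0.32$, we have $w\le0.35$.
Since $G_H(w)\le w$, we have $w\ge H/11$. From $w-G_H(w)=Hw(1-2w)$ we obtain
\[
\Bigl|\frac{w-u}{w}-H(1-2w)\Bigr|\le\frac{11H^2}{100},
\qquad\text{so}\qquad \frac H5\le\frac{w-u}w\le1.1H .
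\]
Thus $[a,x]$ contains $\bar x$ and satisfies \eqref{eq:inv}, with new parameters
$u'=(w-u)/w$ and $H'=wH\ge H^2/11$. Also $x-\bar x=u'H'\ge H^3/55>\eta$, so $x$
is not optimal.

After $l$ such steps the interval has length at least $44^{-2^l}$. The condition
$\eta\le H^4/100$ therefore holds for at least $\log_2\log N-C$ steps.
\end{proof}

\subsection{Discussion}

The proof of Theorem~\ref{th:sampled} also applies to the box trust-region
method of~\cite{LW03}, provided that cuts are retained and the radius is bounded
below. In that method the trial point $x^k$ minimizes $m_k$ over
$\{x\in X:\|x-x^I\|_\infty\le\Delta_k\}$, where the incumbent $x^I$ is initially
$x^0$. For a fixed $\xi\in(0,1)$, the trial point becomes the incumbent if
\[
\cQ(x^I)-\cQ(x^k)\ge\xi\,[\cQ(x^I)-m_k(x^k)].
\]

\begin{corollary}
Suppose that $\Delta_k\ge\Delta>0$ for all $k$ and that no cuts are deleted.
Then Theorem~\ref{th:sampled} holds for the trust-region method, with
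$m_k(x^k)\le\cQ^*$ in place of $L_k$. The constants now depend also on $\Delta$
and $\xi$.
\end{corollary}

\begin{proof}
Take $N$ so large that $r_0\le\Delta$. Once $\cQ(x^I)-\cQ^*<\mu\Delta^2$,
Lemma~\ref{lem:sample}(a) shows that this trust region and all later ones
contain $x^*$. From then on \eqref{eq:only} holds, and the proof of the theorem
applies.

It remains to bound the number of earlier iterations. During them, a step from
$x^I$ toward $x^*$ shows that the predicted decrease $\cQ(x^I)-m_k(x^k)$ is at
least the constant $\beta=\mu\Delta^2\min(1,\Delta/\operatorname{diam}X)$. An
accepted step reduces $\cQ$ by at least $\xi\beta$, and the range of $\cQ$ on
$X$ is bounded independently of the sample. A rejected point has
$\cQ(x^k)-m_k(x^k)>(1-\xi)\beta$. Since deficits are $1$-Lipschitz, it is at
distance more than $(1-\xi)\beta$ from every earlier iterate. Both kinds of step
can occur only a bounded number of times.
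\end{proof}

Theorem~\ref{th:sampled} is asymptotic in $N$, and its constant can be large.
The volume argument in Lemma~\ref{lem:far} is exponential in $n$, and $|\cG|$
can be as large as $P_0^2$. Assumption~\ref{ass} also excludes discrete
distributions, such as that of the problem SSN in~\cite{LW03}. The theorem thus
exhibits a mechanism for the fast final convergence reported there, but it does
not predict those iteration counts.

\section{Conclusions}

We have shown that the multicut L-shaped method converges linearly on every
two-stage stochastic linear program with complete fixed recourse. Its rate is
bounded in terms of the first-stage dimension and the recourse matrix alone,
and the bound is optimal up to a constant factor. On regular sampled problems
the method converges superlinearly and terminates in $O(\log\log N)$ iterations.
Aggregating the scenarios into $T$ clusters adds a term of order $\log(N/T)$,
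and this term is unavoidable.

Three questions remain open. The first is whether the bound for sampled problems
holds when $B$ and $q$ also have continuous distributions, so that the normals
no longer form a finite set. The second is whether the condition $T\ge N^\delta$
can be dropped from the statement on exact termination. The third is whether the
constant in Theorem~\ref{th:sampled} can be made polynomial in the size of the
problem for structured recourse, such as network flows.

\end{document}
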